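# Fractional order as momentum: the fractional order gradient method is accelerated by its own oscillation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The fractional order gradient method (FOGM) of Chen, Wei and Wang with order $1<\alpha<2$ keeps oscillating around the minimizer, and this has been treated as a defect. We show that the oscillation accelerates the method. Around a cycle of period two, the FOGM is to first order the heavy ball method with momentum $\alpha-1$. We add a safeguard with no new parameter and prove a global theorem. For every positive definite quadratic, almost every vector of step sizes and every starting point, the Euler means of the iterates converge to the exact minimizer with asymptotic factor at most $(\sqrt{2\kappa}-1)/(\sqrt{2\kappa}+1)$. Here $\kappa$ bounds a row-sum condition number and determines the order, while the scale of the step sizes is arbitrary. We also prove a dimension-free finite-time bound without the safeguard, and local acceleration for nonquadratic functions.

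## I. Introduction

Fractional order derivatives were brought into optimization in the hope of outrunning the gradient method (GM). The benchmark for this is classical. On a quadratic with extreme curvatures $\lambda\le\mu$, GM needs on the order of $\mu/\lambda$ iterations per digit. Chebyshev step sizes [2] and the heavy ball method [3] need on the order of $\sqrt{\mu/\lambda}$. All three diverge if their steps are scaled up too far.

In [1], Chen, Wei and Wang truncated a Caputo derivative whose lower terminal is the previous iterate. They obtained a FOGM that multiplies each component of the gradient by the power $1-\alpha$ of the last displacement. For $1<\alpha<2$ and a smooth strongly convex scalar function, they found that the iterates stay bounded for every step size but keep crossing the minimizer without converging. They then added a constant to the displacement to suppress the oscillation.

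Later analyses also aim at convergent iterates. In [4], three variants were shown to have the correct limit whenever they converge. In [5], R-linear convergence was proved for an adaptive variant and for a Nesterov-type variant, both designed to remove the oscillation. For a different Caputo method, a speedup was observed numerically in [6]. The general bounds proved for such a method in [7] are no better than those of GM.

Oscillations of other optimizers have been studied recently. In [8], trapping regions and 2-cycles were established for RMSProp on quadratics. In [9], stable 2-cycles were found for methods that rescale the step by a function of its norm. Without explicit momentum, the other directions then move at the rate of GM. A variational description of 2-cycles, originating with Litman, is developed in [10].

This paper asks what the oscillation of the componentwise FOGM does to the slow directions of the problem. The answer is that it gives them momentum. When successive displacements are opposite, the factor $|t_k-t_{k-1}|^{1-\alpha}$ linearizes to a heavy ball term with coefficient $\alpha-1$. The amplitude of the oscillation meanwhile adjusts itself so that the scale of the step size cancels. Our main result, Theorem 4, turns this into a square-root rate from every starting point. As far as we know, no such rate has been proved for a FOGM without an added momentum term.

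Section II fixes the notation. Section III analyzes the original FOGM near its cycles. Section IV introduces the safeguard and proves the global theorem. Nonquadratic functions are treated in Section V, examples follow in Section VI, and Section VII concludes.

## II. Preliminaries and the FOGM

Except in Section V,
$$f(t)=\tfrac12(t-t^*)^{\mathsf T}A(t-t^*),\qquad t\in\mathbb R^n,$$
where $A$ is symmetric positive definite with extreme eigenvalues $\lambda\le\mu$. Products, quotients, powers, maxima and absolute values of vectors are componentwise. The norm $\|\cdot\|$ is Euclidean, and $\|A\|_\infty$ is the largest absolute row sum. Throughout,
$$1<\alpha<2,\qquad \beta=\alpha-1,\qquad q=\sqrt\beta .$$

Put $g_k=\nabla f(t_k)$ and $\Delta_k=t_k-t_{k-1}$. The FOGM of [1, Remark 1] starts from $t_0,t_1$ and iterates
$$t_{k+1}=t_k-\rho\,g_k\,|\Delta_k|^{1-\alpha}.\tag{1}$$
We allow a vector of step sizes $\rho\in(0,\infty)^n$. A scalar $\rho$ means that all entries are equal. Let $\kappa>2$ be any number with
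$$\kappa\ge\frac{\rho_{\max}}{\rho_{\min}}\cdot\frac\Lambda\lambda,\qquad \Lambda=\min\{\|A\|_\infty,\ n^{1/4}\mu\}.\tag{2}$$
One has $\Lambda\le2\mu$ if $A$ is diagonally dominant, and $\Lambda\le\sqrt m\,\mu$ if each row has at most $m$ nonzero entries.

**Definition 1.** An *amplitude* is a solution $d\in\mathbb R^n$ of
$$\rho\,Ad=2|d|^\beta d.\tag{3}$$
If $d$ has no zero entry, put $H=\operatorname{diag}(\rho|d|^{-\beta})$. Such an amplitude is *regular* if $2\alpha$ is not an eigenvalue of $HA$, and *stable* if all eigenvalues of $HA$ are below $2\alpha$.

For an amplitude with no zero entry, $t_k=t^*+(-1)^kd/2$ is a 2-cycle of (1), and $H$ contains the effective step sizes along it. Multiplying $\rho$ by $c>0$ multiplies the amplitudes by $c^{1/\beta}$ and leaves $H$ unchanged.

After a permutation of the coordinates, $A$ is block diagonal with irreducible blocks. On a quadratic, the iterations in this paper act on each block separately.

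**Definition 2.** The pair $(A,\rho)$ is *regular* if every nonzero amplitude of every irreducible block is regular.

**Definition 3** ([11]). The *Euler means* of the iterates are
$$\bar t_k=\sum_{j=0}^k\binom kj\eta^{k-j}(1-\eta)^j\,t_j .$$
We always take $\eta=(1-q)/(3-q)$.

For a prescribed $k$, the mean can be accumulated in one extra vector, and it is never fed back into the iteration. Averaging alone gives no acceleration: the Euler means of GM are the iterates of GM with a smaller step.

## III. Properties analysis of FOGM

### A. Cycle analysis of FOGM

**Lemma 1.**

1. Every nonzero amplitude satisfies $\rho_{\min}\lambda\le2\|d\|_\infty^\beta\le\rho_{\max}\Lambda$.
2. If $d$ has no zero entry, the eigenvalues of $HA$ are real and at least $2/\kappa$.
3. A regular pair has finitely many amplitudes, and at least one of them is stable.

*Proof.* 1) The lower bound follows from
$$\lambda\|d\|^2\le d^{\mathsf T}Ad=2\sum_i|d_i|^\beta d_i^2/\rho_i .$$
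Taking the maximum norm in (3) gives $2\|d\|_\infty^\beta\le\rho_{\max}\|A\|_\infty$. Taking the Euclidean norm and using Hölder's inequality gives
$$2\|d\|_{2\alpha}^\alpha\le\rho_{\max}\mu\|d\|\le\rho_{\max}\mu\,n^{1/4}\|d\|_{2\alpha}.$$
Since $\|d\|_\infty\le\|d\|_{2\alpha}$, the upper bound follows.

2) The matrix $HA$ is similar to $H^{1/2}AH^{1/2}$. By 1), its eigenvalues are at least $\lambda\min_iH_{ii}\ge2/\kappa$.

3) We may assume that $A$ is irreducible. The Jacobian of $d\mapsto\rho Ad-2|d|^\beta d$ is
$$K(d)=\operatorname{diag}(\rho)A-2\alpha\operatorname{diag}(|d|^\beta).\tag{4}$$
At a regular amplitude it equals $\operatorname{diag}(|d|^\beta)(HA-2\alpha I)$ and is invertible. So the nonzero amplitudes are isolated. They form a compact set by 1), hence a finite one.

The amplitudes are the critical points of
$$\Psi(d)=\tfrac12d^{\mathsf T}Ad-\frac2{1+\alpha}\sum_i\frac{|d_i|^{1+\alpha}}{\rho_i}.$$
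This function is positive for small $d\ne0$ and tends to $-\infty$ at infinity. A maximizer is therefore a nonzero amplitude, hence regular. The Hessian $A-2\alpha H^{-1}$ there is negative semidefinite and invertible, so this amplitude is stable. ∎

**Lemma 2.** Fix $\alpha$. For every $A$, the pair $(A,\rho)$ is regular for almost every $\rho\in(0,\infty)^n$. For almost every $A$, it is regular for every scalar $\rho>0$.

*Proof.* For the first claim, assume that $A$ is irreducible. For a nonempty index set $J$, let $A_J$ be the principal submatrix. Define the smooth map
$$R_J(x)=\frac{2|x|^\beta x}{A_Jx}$$
on the open set of $x\in\mathbb R^J$ with $x_i(A_Jx)_i>0$ for all $i\in J$. If $d$ is an amplitude with support $J$, then $\rho_J=R_J(d_J)$.

If $J$ is a proper subset, irreducibility gives an index $i\notin J$ whose row $A_{iJ}$ is nonzero. Equation (3) forces $A_{iJ}d_J=0$. Thus $\rho_J$ lies in the image under $R_J$ of part of a hyperplane, which is a null set.

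If $J$ is the full set, the derivative of $R_J$ at $d$ is $-\operatorname{diag}(Ad)^{-1}K(d)$. So if $d$ is not regular, $\rho$ is a critical value of $R_J$. These values form a null set by Sard's theorem.

For the second claim, consider matrices with no zero entry. The irregular pairs are the projection of the set of $(A,\rho,d)$ satisfying (3), $d\ne0$ and $\det K(d)\prod_id_i=0$. This set is $\sigma$-compact, so its projection is measurable. By Fubini's theorem there is a $\rho$ for which almost every $A$ gives a regular pair.

Put $D=\operatorname{diag}(\rho^{1/(1+\alpha)})$. The map $d\mapsto D^{-1}d$ takes the amplitudes of $(A,\rho)$ onto those of $(DAD,1)$, and it replaces $HA$ by $D^{-1}HAD$. Hence $(B,1)$ is regular for almost every positive definite $B$. Rescaling the step size preserves regularity. ∎

The next lemma contains the mechanism of this paper.

**Lemma 3.** Let $d$ be an amplitude with no zero entry, and write $t_k=t^*+(-1)^k(d/2+e_k)$. For small $e_k,e_{k-1}$, FOGM (1) reads
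$$e_{k+1}=(HA-\alpha I)e_k-\beta e_{k-1}+N_k,\tag{5}$$
where, with $h=(e_k+e_{k-1})/d$,
$$N_k=d\,[(1+h)^{-\beta}-1+\beta h]+(HAe_k)\,[(1+h)^{-\beta}-1].\tag{6}$$
The remainder $N_k$ is analytic in $(e_k,e_{k-1})$ and vanishes to second order at zero.

*Proof.* We have $\Delta_k=(-1)^kd(1+h)$ and $HAd=2d$. So (1) becomes
$$d+e_{k+1}+e_k=(d+HAe_k)(1+h)^{-\beta},$$
which rearranges to (5) and (6). ∎

**Remark 1.** The deviation from the cycle is $y_k=(-1)^ke_k$. In this variable the linear part of (5) is
$$y_{k+1}=y_k-HAy_k+(\alpha-1)(y_k-y_{k-1}).$$
This is the heavy ball method with momentum $\alpha-1$.

Both the oscillation and the componentwise form are needed. If $|\Delta_k|$ is replaced by $|\Delta_k|+\delta$ as in [1], the linearization at $t^*$ is GM with step $\rho\delta^{1-\alpha}$. If it is replaced by $\|\Delta_k\|$, the momentum acts only along $d$.

### B. Convergence rate analysis of FOGM

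An orbit may approach its cycle very slowly, even when $A$ is well conditioned (Example 2). We will show that the slow part of the motion alternates in sign to all orders, so that the Euler means remove it.

Call a sequence *elementary* if it is a finite sum $\sum_lp_l(k)\theta_l^k$, with vector polynomials $p_l$ and $0<\theta_l<1$. The following expansion is of the classical Poincaré–Dulac type.

**Lemma 4.** Let $M$ be a real invertible matrix, each of whose eigenvalues either has modulus at most $q$ or is a positive number other than $1$. Let $N$ be smooth near $0$, with $N(w)=O(\|w\|^2)$. Suppose that $w_k\to0$ and that $w_{k+1}=Mw_k+N(w_k)$ for all large $k$. Then for every $s>q$ there is an elementary sequence $E_k$ with $w_k=E_k+O(s^k)$.

*Proof.* By the stable manifold theorem, an orbit that converges to a hyperbolic fixed point does so exponentially. Thus $w_k=O(\sigma^k)$ for some $\sigma\in(q,1)$, and the claim holds for $s=\sigma$ with $E_k=0$.

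Suppose it holds for some $s\in(q,\sigma]$. Choose $s'$ with $\max\{q,\sigma s\}<s'<s$ that is not the modulus of an eigenvalue. Since $E_k=O(\sigma^k)$,
$$N(w_k)-N(E_k)=O((\sigma s)^k).$$
Products of scalar elementary sequences are elementary. A Taylor expansion of $N(E_k)$ to sufficiently high order therefore gives
$$w_{k+1}-Mw_k=F_k+R_k,$$
with $F_k$ elementary and $R_k=O((\sigma s)^k)$.

This linear recurrence with right side $F_k$ alone has an elementary solution, by undetermined coefficients. With right side $R_k$ alone it has the solution
$$\sum_{j<k}M^{k-1-j}PR_j-\sum_{j\ge k}M^{k-1-j}(I-P)R_j=O(s'^k),$$
where $P$ is the spectral projection for the eigenvalues of modulus below $s'$.

Subtracting these two solutions from $w_k$ leaves a sequence $M^kc$ that tends to zero. So $c$ has no component on the eigenvalues above $1$. The eigenvalues in $(q,1)$ contribute an elementary sequence, and the others contribute $O(s'^k)$. Hence the claim holds for $s'$.

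The infimum $s_0$ of the admissible values in $(q,\sigma]$ thus satisfies $s_0\le\max\{q,\sigma s_0\}$, and so $s_0=q$. ∎

**Theorem 1.** Suppose that $1-q\le\sqrt{2/\kappa}$. Let $t_k$ satisfy (1) for all large $k$, and let $(-1)^k(t_k-t^*)\to d/2$ for a regular amplitude $d$. Then
$$\limsup_{k\to\infty}\|\bar t_k-t^*\|^{1/k}\le r:=\frac{1+q}{3-q}.\tag{7}$$
If $(A,\rho)$ is regular, this applies to a nonempty open set of starting points of (1).

*Proof.* Write (5) as a first order system for $w_k=(e_k,e_{k-1})$. The eigenvalues of its linear part are the roots of
$$\chi_\nu(\zeta)=\zeta^2-(\nu-\alpha)\zeta+q^2,\tag{8}$$
where $\nu$ runs over the eigenvalues of $HA$. Lemma 1 gives $\nu\ge(1-q)^2$, that is, $\nu-\alpha\ge-2q$.

If $\nu-\alpha\le2q$, both roots have modulus $q$. Otherwise both are positive, and neither equals $1$ because $\chi_\nu(1)=2\alpha-\nu\ne0$. Lemma 4 therefore gives, for every $s>q$,
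$$t_j-t^*=(-1)^j(d/2+E_j)+O(s^j)$$
with $E_j$ elementary. Terms of $E_j$ with $\theta_l\le q$ can be absorbed in the remainder. What is left is a finite combination of sequences $\binom jm(-\theta)^j$ with $q<\theta\le1$. The Euler mean of such a sequence is
$$\binom km\bigl(-(1-\eta)\theta\bigr)^m\bigl(\eta-(1-\eta)\theta\bigr)^{k-m}.$$

Since $\eta<1/3$, we have $|\eta-(1-\eta)\theta|\le1-2\eta=r$. The Euler mean of the remainder is $O((\eta+(1-\eta)s)^k)$, and $\eta+(1-\eta)q=r$. Letting $s$ decrease to $q$ proves (7).

A regular pair has a stable amplitude by Lemma 1. For that amplitude $\chi_\nu(1)>0$, so all roots lie in the open unit disc and the cycle attracts a neighborhood. ∎

When an amplitude is known in advance, a large step size gives a finite-time bound.

**Theorem 2.** Let $Av=\mu v$ for some $v\in\{-1,1\}^n$, and suppose that $\gamma=\sqrt{2\lambda/\mu}\le1/2$. Take $q=1-\gamma$. Let $m\in\mathbb R^n$ be arbitrary, and let $\rho$ be any scalar so large that
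$$a:=(\rho\mu/2)^{1/\beta}\ge2^{12}\gamma^{-3}\|m-t^*\|.$$
Then FOGM (1), started from $t_0=m+av/2$ and $t_1=m-av/2$, is defined for all $k$ and satisfies
$$\Bigl\|\frac{t_k+t_{k+1}}2-t^*\Bigr\|\le4(k+2)\Bigl(1-\sqrt{2\lambda/\mu}\Bigr)^k\|m-t^*\|.$$

*Proof.* The vector $d=av$ is an amplitude with $H=(2/\mu)I$. Put $R=\|m-t^*\|$, so that $\|e_0\|=\|e_1\|=R$. The symmetric matrix $B=HA-\alpha I$ has spectrum in $[-2q,1-q^2]\subset[-2q,2q]$.

Define $G_0=0$, $G_1=I$ and $G_{k+1}=BG_k-q^2G_{k-1}$. Then $G_k=q^{k-1}U_{k-1}(B/(2q))$, where $U_j$ is the Chebyshev polynomial of the second kind. Hence $\|G_k\|\le kq^{k-1}\le2kq^k$. By (5),
$$e_k=G_ke_1-q^2G_{k-1}e_0+\sum_{j=1}^{k-1}G_{k-j}N_j.\tag{9}$$
The first two terms together have norm at most $3kq^kR$.

We prove $\|e_k\|\le4(k+1)q^kR$ by induction. It holds for $k=0,1$. If it holds below $k$, then for $1\le j<k$
$$\epsilon_j:=\max\{\|e_j\|,\|e_{j-1}\|\}\le8(j+1)q^jR\le8R/\gamma\le a/4 .$$
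So $|h|\le1/2$ in (6), and step $j$ is defined. The Taylor coefficients of $(1+h)^{-\beta}$ have modulus at most $1$. The two brackets in (6) are therefore bounded by $2h^2$ and $2|h|$, which gives $\|N_j\|\le16\epsilon_j^2/a$. The sum in (9) then has norm at most
$$2^{11}kq^k\frac{R^2}a\sum_{j\ge0}(j+1)^2q^j\le2^{12}kq^k\frac{R^2}{a\gamma^3}\le kq^kR .$$
This closes the induction. Finally, $(t_k+t_{k+1})/2-t^*=(-1)^k(e_k-e_{k+1})/2$. ∎

**Remark 2.** The eigenvector condition holds for nonnegative matrices with constant row sums, and for shifted Laplacians of regular bipartite graphs. If $\mu$ is known, any quadratic can be brought to this form by doubling the variables. Indeed, $2f((x+y)/2)+\frac\mu4\|x-y\|^2$ has minimizer $(t^*,t^*)$, the same extreme curvatures as $f$, and top eigenvector $(\mathbf 1,-\mathbf 1)$.

**Remark 3.** No other order gives this cycle a smaller linear factor than $1-\gamma$. The roots of (8) have product $q^2$, which settles the case $q\ge1-\gamma$. If $q<1-\gamma$, the eigenvalue $\nu=\gamma^2$ gives $\chi_\nu(\gamma-1)=\gamma(q^2-(1-\gamma)^2)<0$, so one root lies below $-(1-\gamma)$.

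## IV. Modified FOGM

Away from a cycle, a component of $\Delta_k$ can vanish while the same component of $g_k$ does not. FOGM (1) is then undefined, and it takes arbitrarily long steps nearby. We guard against this with a threshold that follows the gradient:
$$t_{k+1}=t_k-\rho\,g_k\max\{|\Delta_k|,\delta_k\}^{1-\alpha},\qquad\delta_k=\sqrt{\alpha-1}\;|\rho g_k|^{1/\alpha}.\tag{10}$$
A coordinate whose gradient is zero does not move. On a 2-cycle $\delta_k=q|\Delta_k|$, so (10) coincides with (1) near every cycle considered in Section III.

### A. Convergence capability analysis

Put $s_k=|\rho g_k|^{1/\alpha}$, so that $|\Delta_{k+1}|=s_k^\alpha\max\{|\Delta_k|,qs_k\}^{-\beta}$. For $a,s\ge0$ define
$$W(a,s)=\frac{a^{1+\alpha}}{1+\alpha}-s^\alpha a .$$

**Lemma 5.** Let $b=s^\alpha\max\{a,qs\}^{-\beta}$, with $b=0$ if $s=0$. Then $W(b,s)\le W(a,s)$, with equality only if $a=s$.

*Proof.* The case $s=0$ is clear. Otherwise we may take $s=1$ by homogeneity.

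First let $a=e^y\ge q$. Put $\phi(y)=W(e^y,1)-W(e^{-\beta y},1)$ and $c=1+\alpha/2$. For $y\ne0$,
$$\phi'(y)=2e^{cy}\sinh\frac{\alpha y}2\left[1-\beta e^{-c\alpha y}\,\frac{\sinh(\alpha\beta y/2)}{\sinh(\alpha y/2)}\right].$$
The ratio of hyperbolic sines lies in $(0,\beta)$. Since $c\alpha<4$ and $e^y\ge q$, we also have $e^{-c\alpha y}\le q^{-4}=\beta^{-2}$. So the bracket is positive and $\phi'(y)$ has the sign of $y$. As $\phi(0)=0$, we get $\phi(y)>0$ for $y\ne0$.

If $a<q$, then $b$ is the same as for $a=q$. Since $W(\cdot,1)$ decreases on $[0,1]$, we have $W(b,1)<W(q,1)<W(a,1)$. ∎

**Theorem 3.** For every $A$, $\rho$, $1<\alpha<2$ and $(t_0,t_1)$, the iterates of (10) are bounded. Every limit point of $(t_k,t_{k-1})$ has the form $(t^*+d/2,\,t^*-d/2)$ for an amplitude $d$. In particular, $(t_k+t_{k-1})/2\to t^*$.

*Proof.* The map $T:(t_k,t_{k-1})\mapsto(t_{k+1},t_k)$ is continuous. Where a component of the gradient vanishes, this follows from $|\Delta_{k+1}|\le q^{-\beta}s_k$. Consider the continuous function of $(t_k,t_{k-1})$ given by
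$$V_k=2f(t_k)+\sum_i\frac{W(|\Delta_{k,i}|,s_{k,i})}{\rho_i}.$$
By Young's inequality there are $c,C>0$ with
$$V_k\ge\lambda\|t_k-t^*\|^2-C\|t_k-t^*\|^{1+1/\alpha}+c\|\Delta_k\|^{1+\alpha}.$$
Since $1+1/\alpha<2$, the sublevel sets of $V$ are compact.

Because $f$ is quadratic and $g_k\Delta_{k+1}\le0$ componentwise,
$$2f(t_{k+1})-2f(t_k)=(g_{k+1}+g_k)^{\mathsf T}\Delta_{k+1}=g_{k+1}^{\mathsf T}\Delta_{k+1}-|g_k|^{\mathsf T}|\Delta_{k+1}|.$$
Using $s_k^\alpha/\rho=|g_k|$, we obtain
$$\begin{aligned}V_k-V_{k+1}={}&\sum_i\bigl(|g_{k+1,i}\Delta_{k+1,i}|-g_{k+1,i}\Delta_{k+1,i}\bigr)\\&+\sum_i\frac{W(|\Delta_{k,i}|,s_{k,i})-W(|\Delta_{k+1,i}|,s_{k,i})}{\rho_i}.\end{aligned}\tag{11}$$
All terms are nonnegative, those of the second sum by Lemma 5. Hence the orbit is bounded. By LaSalle's invariance principle [12], its set $\omega$ of limit points satisfies $T(\omega)=\omega$, and $V$ is constant on $\omega$.

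Take a point $(t,t-\Delta)\in\omega$ and put $g=\nabla f(t)$. Applying (11) to the step that leaves this point gives $|\Delta|=|\rho g|^{1/\alpha}$. Applying it to a step in $\omega$ that reaches this point gives $g\Delta\ge0$. Thus
$$\rho g=|\Delta|^\beta\Delta\quad\text{at every point of }\omega.\tag{12}$$

By (10) and (12), each step in $\omega$ reverses the displacement. A predecessor of our point in $\omega$ therefore has displacement $-\Delta$, and by (12) it has gradient $-g$. Subtracting the two gradients gives $A\Delta=2g$. So $t-t^*=\Delta/2$, and (12) says that $\Delta$ is an amplitude. ∎

**Remark 4.** The function $W(\cdot,s)$ is smallest at $s$, and (1) can be written as
$$\log|\Delta_{k+1}|=\log|\Delta_k|+\alpha(\log s_k-\log|\Delta_k|).$$
So $\alpha$ is also an over-relaxation parameter, and the range $0<\alpha<2$ used in [1] is that of successive over-relaxation [13]. Limiting a multiplicative over-relaxation so that a Lyapunov function decreases is an idea used for the Sinkhorn algorithm in [14]. Two-step energies that force period two under symmetric coupling are classical in the theory of neural networks [15].

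### B. Convergence rate analysis

**Theorem 4.** Let $\kappa$ satisfy (2), take
$$\alpha=1+\bigl(1-\sqrt{2/\kappa}\bigr)^2,$$
and let $(A,\rho)$ be regular. Then for every starting point $(t_0,t_1)$, the iterates of modified FOGM (10) satisfy
$$\limsup_{k\to\infty}\|\bar t_k-t^*\|^{1/k}\le\frac{\sqrt{2\kappa}-1}{\sqrt{2\kappa}+1}.\tag{13}$$
On each irreducible block, either the minimizer is reached in finitely many steps, or the orbit converges to a 2-cycle and follows the original FOGM (1) from some step on.

In particular, (13) holds for every $A$ and almost every $\rho$ satisfying (2). It also holds for almost every $A$ with $\Lambda/\lambda\le\kappa$ and every scalar $\rho>0$.

*Proof.* Each block inherits (2), so we may assume that $A$ is irreducible. With $q=1-\sqrt{2/\kappa}$, the number $r$ in (7) is the right side of (13).

Put $z_k=(-1)^k(t_k-t^*)$. By Theorem 3, this sequence is bounded and $z_k-z_{k-1}\to0$. Since $-d$ is an amplitude whenever $d$ is, every limit point of $2z_k$ is an amplitude. There are finitely many amplitudes by Lemma 1, so $z_k\to d/2$ for one of them.

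*Case 1: $d=0$.* Then $u_k=\max\{|\Delta_k|,\delta_k\}^\beta/\rho$ tends to zero, and $g_k=-u_k\Delta_{k+1}$. Once $\|u_k\|_\infty\le\lambda/3$,
$$\|g_{k+1}\|\ge\lambda\|\Delta_{k+1}\|-\|g_k\|\ge2\|g_k\|.$$
Since $g_k\to0$, this forces $t_k=t^*$ for all large $k$. In particular $t_k-t^*=O(q^k)$, and so $\bar t_k-t^*=O(r^k)$.

*Case 2: $d\ne0$.* Then $d$ is regular, so it has no zero entry. We have $|\Delta_k|\to|d|$ and $\delta_k\to q|d|$. Hence (10) agrees with (1) for all large $k$, and Theorem 1 gives (13).

The last two assertions follow from Lemma 2. ∎

**Remark 5.** To apply the theorem to a given $A$, choose $\kappa>2$ with $\kappa\ge1.01\Lambda/\lambda$. Draw the $\rho_i$ independently and uniformly from $[c,1.01c]$. Then (13) holds with probability one, whatever the value of $c>0$. Only a bound on the ratio $\Lambda/\lambda$ is needed. If that bound is wrong, the midpoints still converge to $t^*$ by Theorem 3.

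## V. Further discussion

For a nonquadratic function, a 2-cycle need not be centered at the minimizer. The cycle can, however, be shrunk by reducing the step size geometrically. The iterates themselves then converge at an accelerated rate, and no averaging is needed.

**Theorem 5.** Let $f$ be $C^2$ near $t^*$, with $\nabla f(t^*)=0$ and positive definite Hessian $A=\nabla^2f(t^*)$. Let $\kappa$ satisfy (2), take $\alpha=2-\kappa^{-1/2}$, and let $(A,\rho)$ be regular. Fix $\theta$ with $1-\kappa^{-1/2}<\theta<1$, and run (1) with step size $(\varepsilon\theta^{k-1})^\beta\rho$ at step $k$. For every sufficiently small $\varepsilon>0$, there is a nonempty open set of starting points for which $\|t_k-t^*\|=O(\theta^k)$.

*Proof.* Write $t_k-t^*=\varepsilon(-\theta)^kz_k$. The iteration becomes
$$\theta z_{k+1}+z_k=\rho\,(Az_k+\xi_k)\,|\theta z_k+z_{k-1}|^{-\beta},\tag{14}$$
where $\xi_k=\nabla f(t_k)/(\varepsilon(-\theta)^k)-Az_k$. This error tends to zero with $\varepsilon\theta^k$, uniformly for bounded $z_k$.

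Let $d$ be a stable amplitude, and define $c>0$ by $c^\beta=2/(1+\theta)$. With $\xi_k=0$, recursion (14) has the fixed point $cd/(1+\theta)$. As in Lemma 3, its linearization there is
$$\theta e_{k+1}+e_k=\tfrac{1+\theta}2HAe_k-\beta(\theta e_k+e_{k-1}).$$
For an eigenvalue $\nu\in[2/\kappa,2\alpha)$ of $HA$, the characteristic polynomial is
$$\chi(\zeta)=\theta\zeta^2+\bigl(1+\beta\theta-\tfrac{1+\theta}2\nu\bigr)\zeta+\beta .$$
We have $\beta<\theta$ and $\chi(1)=(1+\theta)(\alpha-\nu/2)>0$. Also,
$$\chi(-1)=\tfrac{1+\theta}2\nu-(1-\theta)(1-\beta)>\kappa^{-1}-(1-\beta)^2=0 .$$
So both roots lie in the open unit disc.

In a suitable norm, the unperturbed map on pairs $(z_k,z_{k-1})$ is therefore a contraction of a small closed ball about the fixed point. For small $\varepsilon$, every perturbed map sends this ball into itself. Thus $z_k$ stays bounded for every start in the ball. ∎

## VI. Illustrative examples

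The examples below are computed from the formulas; no simulation is involved.

**Example 1.** For $f(t)=\frac\mu2(t-t^*)^2$ on the line, the safeguard is unnecessary. Assume that $t_1\ne t_0$ and that (1) never hits $t^*$. Put $u_k=|\Delta_k|^\beta/(\rho\mu)$. Then $t_{k+1}-t^*=(1-u_k)\Delta_{k+1}$, so $u_k\ne1$ and
$$u_{k+2}=u_{k+1}^{1-\beta}\,|1-u_k|^\beta .$$

The quantity $\log^+u_{k+1}+\beta\log^+u_k$ decreases at each step by at least $\beta(\log^+u_k-\log^+|1-u_k|)\ge0$. Hence $u_k$ is bounded and $\limsup u_k\le1$. The recursion excludes $u_k\to1$. So for some $k$ we have $u_k<2$ and $u_{k+1}<1$, and all later terms lie in $(0,1)$.

From then on, Hölder's inequality gives
$$1-u_{k+2}\ge(1-u_{k+1})^{1-\beta}u_k^\beta,$$
with equality only if $u_{k+1}=1-u_k$. With $\psi(u)=u(1-u)$, the product $\psi(u_{k+1})\psi(u_k)^\beta$ is therefore nondecreasing, which keeps the orbit in a compact subset of $(0,1)^2$. On the limit set equality holds at every step, so $u_{k+2}=u_{k+1}=1-u_{k+2}$. Thus $u_k\to1/2$ and
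$$|t_k-t^*|\to\tfrac12(\rho\mu/2)^{1/(\alpha-1)}.$$

For $\rho\mu=0.01$ this gives the following limits.

| $\alpha$ | 1.2 | 1.4 | 1.6 | 1.8 |
|---|---|---|---|---|
| limit | $1.56\times10^{-12}$ | $8.84\times10^{-7}$ | $7.31\times10^{-5}$ | $6.65\times10^{-4}$ |

They agree with Table I of [1] in every printed digit. The text of that example gives $\rho\mu=0.02$, but its row for $\alpha=1$ decays by about $0.99$ per step, which also indicates $\rho\mu=0.01$.

**Example 2.** Let $A=\begin{pmatrix}1&-c\\-c&1\end{pmatrix}$ with $0<c<\beta/(2+\beta)$, and let $\rho$ be scalar. Then $\Lambda/\lambda=\mu/\lambda<2$. The amplitude parallel to $(1,1)$ is stable, since $HA$ has eigenvalues $2$ and $2(1+c)/(1-c)<2\alpha$.

As $c$ increases to $\beta/(2+\beta)$, a root of (8) tends to $1$. The corresponding mode decays arbitrarily slowly, in the midpoints as well as in the iterates. The bound (7) for the Euler means is unaffected.

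**Example 3.** Let $A=\operatorname{tridiag}(-1,2,-1)$ with $n=999$, so that $\Lambda=4$ and $\lambda\approx9.87\times10^{-6}$. Remark 5 allows $\kappa=4.1\times10^5$, which gives $\alpha\approx1.9956$. The asymptotic numbers of iterations per decimal digit are as follows.

| Method | Iterations per digit | Scale of the step size |
|---|---|---|
| GM | about 467,000 | optimally tuned |
| Heavy ball | about 730 | optimally tuned |
| FOGM (10), Euler means | at most 1,043 | arbitrary |

## VII. Conclusion

The oscillation of the componentwise FOGM turns its order into momentum and makes its effective steps independent of the scale of $\rho$. With a safeguard that eventually switches off, the Euler means attain a square-root rate from every starting point, on every positive definite quadratic and for almost every vector of step sizes. When $\Lambda$ is close to $\mu$ and the step sizes are nearly equal, the cost per digit is within a factor of about $\sqrt2$ of the optimally tuned heavy ball method.

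The global rate is asymptotic, and we have bounded the transient only in the setting of Theorem 2. For nonquadratic functions the result is local. It also remains open whether, for nondiagonal $A$, the safeguard can be dropped for almost every starting point.
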